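# Disclosure, Delegation, and the Shape of Private Information in Algorithm-Assisted Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal publishes a prediction of a binary state and then decides how much discretion to give a misaligned Bayesian agent, who holds a conditionally independent private signal. With two actions and two-valued signals, Xu (2024) shows that the most informative prediction can be suboptimal. We allow arbitrary signals and finite menus of actions that the principal can restrict by floors and caps. We characterize exactly the private signals for which withholding information never pays. (1) If the agent is biased in a given direction, the necessary and sufficient condition is that one ratio is monotone. If the conflict of interest is arbitrary, it is that one curve is concave. (2) Both conditions hold when the agent's log-likelihood ratio has a log-concave density in each state, as with Gaussian noise. With two actions, full disclosure with two automation cutoffs is then optimal among all mechanisms without transfers, even if the agent's bias is an independent private draw. (3) With two actions and a two-valued private signal, we find the optimal algorithm for arbitrary data. It pools at most one interval of scores.

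## 1 Introduction

Organizations that use predictive algorithms must decide what to show their staff and how far to let them depart from the prediction. Staff know things that the algorithm does not, but they may weigh errors differently from their employer.

Consider a lender whose loan officers meet applicants in person and are more cautious than the lender would like. The lender can approve some applications automatically, set a minimum loan for others, and leave the rest to the officer. Should it also coarsen the credit score, so that the officer approves more loans?

Xu (2024) shows that the answer can be yes. Her model has two states, two actions, and two realizations of each signal. Her main result (Proposition 8) gives a three-point test for when the most informative feasible signal, called the maximal signal, is optimal. It also identifies the best signal when the test fails. This leaves open which kinds of private information create a reason to withhold.

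We answer this question. We keep the binary state and a Bayesian agent whose signal is independent of the data given the state. Both signals are otherwise arbitrary. The principal chooses among finitely many finite menus and can always impose a floor or a cap on a menu.

Our main result, Theorem 5, gives two exact characterizations. The maximal signal is optimal in every problem in which the agent leans toward low actions if and only if his signal satisfies a monotone ratio condition. It is optimal in every problem, whatever the conflict of interest, if and only if his signal satisfies a concavity condition. Proposition 3 shows that log-concave densities of the log-likelihood ratio satisfy both. An agent with a Gaussian signal should therefore be told everything, however misaligned he is.

Three further results concern two actions. Proposition 6 solves the design problem for a two-valued private signal and any maximal signal. Together with Proposition 4, it contains Xu's result. Theorem 7 shows that under the concavity condition, no mechanism without transfers beats full disclosure with two automation cutoffs, even when the agent's bias is an independent private draw. Proposition 9 shows that a binding requirement to delegate restores the incentive to withhold for some data.

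The paper draws on the theories of persuasion (Kamenica and Gentzkow, 2011) and delegation (Holmström, 1984; Alonso and Matouschek, 2008; Amador and Bagwell, 2013), which Kolotilin and Zapechelnyuk (2019) connect. It is well known that disclosure is optimal when the designer's value is convex in the belief. Our contribution is to determine when the value of optimal delegation is convex. We borrow three tools: the pairwise test for full disclosure of Kolotilin, Corrao and Wolitzky (2023), the price functions of Dworczak and Martini (2019), and the description of mechanisms by the agent's indirect utility in Kolotilin, Mylovanov, Zapechelnyuk and Li (2017). In pure persuasion, log-concavity leads to censorship of high states (Kolotilin, Mylovanov and Zapechelnyuk, 2022). Here the principal can also overrule the agent, and it leads to full disclosure.

The closest work since Xu's is by Agarwal, Moehring and Wolitzky (2025). They estimate the value of delegation in an experiment and find it optimal to automate confident predictions and disclose the rest. We derive this policy from conditions on primitives, for Bayesian agents with conflicting preferences. Jain and Roy (2026) design public information before delegation in a uniform-quadratic model and find that withholding can pay. Their public signal concerns a separate variable that shifts the conflict of interest, whereas both of our signals concern the same state.

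## 2 Problem Setting

A principal (she) and an agent (he) share a prior $\mu\in(0,1)$ that the state $\Theta\in\{0,1\}$ equals 1. The principal commits to a public signal. After its realization she selects a menu. The agent sees the public signal and his private signal, and then chooses from the menu.

### 2.1 Signals

The maximal signal is described by the posterior $X\in[0,1]$ that it induces. The law $\lambda$ of $X$ is arbitrary, with mean $\mu$. The public signal can be any garbling of $X$ (Blackwell, 1953). The interim posterior $x$ is the conditional expectation of $X$ given the public signal, and $z=x/(1-x)$ denotes the interim odds.

Given the state, the private signal is independent of $X$ and of the public signal. Let $K\in[0,\infty]$ be its likelihood ratio, so that the agent's final odds are $zK$. Write $P_\theta$ and $E_\theta$ for probability and expectation in state $\theta$. Then $P_1(dk)=kP_0(dk)$ on $[0,\infty)$ and $P_0(K=\infty)=0$. We assume that the signal is informative, meaning that $K$ is not almost surely 1.

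For $u>0$, define $F_\theta(u)=P_\theta(K<u)$ and

$$L(u)=E_0(u-K)^+=uF_0(u)-F_1(u),\qquad U(u)=E_1(1-u/K)^+=L(u)+1-u.$$

Both functions are convex. Their left derivatives are $L'=F_0$ and $U'=F_0-1$.

The set $J=\{L>0,\ U>0\}$ is an open interval containing 1. On $J$,

$$\Delta:=L'U-LU'=F_0-F_1>0,$$

and $\xi:=L/U$ increases continuously from $0$ to $\infty$.

### 2.2 Preferences and Menus

Action $y$ pays the principal $r_\theta(y)$ and the agent $v_\theta(y)$ in state $\theta$. A *menu* is a nonempty finite list of actions along which $v_1$ strictly increases and $v_0$ strictly decreases. This says that no listed action weakly dominates another for the agent. The principal's payoffs are unrestricted.

A *floor* deletes all actions below a given one, and a *cap* deletes all actions above a given one. A *problem* consists of payoffs and a finite nonempty family of menus that is closed under floors and caps. Examples are all nonempty subsets of a menu, or all its intervals. Choosing a one-element menu means acting directly. As in Xu (2024), the agent breaks ties in the principal's favor.

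The agent is *reluctant* if, at any belief at which he is indifferent between two actions of a menu, the principal weakly prefers the higher one. Bias in the other direction is covered by exchanging the labels of the states and reversing the order of the actions.

A *binary problem* is the case studied by Xu. There are two actions, each player strictly prefers to match the state, and all three menus are available. We normalize the principal's payoff from action 0 to zero, and her payoff from action 1 to $1$ in state 1 and $-p$ in state 0. She prefers action 1 at odds above $p$. The agent prefers it at odds above some $b>0$, and he is reluctant exactly when $b\ge p$.

Let $D_S(x)$ be the principal's expected payoff from menu $S$ at interim posterior $x$, and let $H=\max_S D_S$. She chooses the public signal to maximize $E[H(x)]$.

The function $H$ is bounded and upper semicontinuous. To see this, write $D_S(x)$ as an integral over private signals with respect to $P_0+P_1$. The integrand is bounded, and it is upper semicontinuous in $x$ by the tie-breaking rule. Fatou's lemma gives the claim.

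We often work in odds, with

$$d_S(z)=(1+z)D_S\Big(\frac z{1+z}\Big),\qquad W(z)=\max_S d_S(z).$$

This transformation maps affine functions to affine functions and preserves inequalities. Together with upper semicontinuity at the endpoints, this shows that $H$ is convex on $[0,1]$ if and only if $W$ is convex on $(0,\infty)$.

### 2.3 Modeling Choices

**Menus depend on the public signal.** The agent sees his menu. A menu chosen on the basis of $X$ can therefore be treated as part of the public signal.

**Lotteries.** A lottery over actions can be listed as an action of its own.

**Known preferences.** The principal knows the agent's payoffs, except in Section 5.2.

## 3 Value of Floors and Caps

Fix a menu $S$. Let $y_0<\dots<y_n$ be the actions that are uniquely optimal for the agent at some belief. He switches from $y_{j-1}$ to $y_j$ at final odds $b_j$, where $0<b_1<\dots<b_n<\infty$. Define

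$$a_j=r_1(y_j)-r_1(y_{j-1}),\qquad c_j=r_0(y_j)-r_0(y_{j-1}),\qquad m_j=a_jb_j+c_j.$$

If the agent is reluctant, every $m_j$ is nonnegative. With $u_j=b_j/z$, put

$$R_j(z)=za_jL(u_j)-m_jL'(u_j),\qquad Q_j(z)=za_jU(u_j)-m_jU'(u_j).\tag{1}$$

**Proposition 1 (Cost of restricting a menu).** *Suppose that the agent is reluctant or that $K$ has no atom in $(0,\infty)$. Then*

$$d_S(z)=zr_1(y_n)+r_0(y_n)+\sum_{j=1}^nR_j(z).$$

*A floor at $y_i$ lowers this payoff by $\sum_{j\le i}R_j(z)$, and a cap at $y_{i-1}$ lowers it by $\sum_{j\ge i}Q_j(z)$. Consequently, if $S$ is optimal at $z$, then*

$$\sum_{j=1}^n\big(\alpha_jR_j(z)+\gamma_jQ_j(z)\big)\ge0\tag{2}$$

*whenever $\alpha_1\ge\dots\ge\alpha_n\ge0$ and $0\le\gamma_1\le\dots\le\gamma_n$.*

*Proof.* Under either hypothesis we may resolve ties toward the highest action. The agent then chooses an action below $y_j$ exactly when $K<u_j$. Substituting the definitions of $L$ and $U$ into (1) gives

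$$R_j=-za_jF_1(u_j)-c_jF_0(u_j),\qquad Q_j=za_j\big(1-F_1(u_j)\big)+c_j\big(1-F_0(u_j)\big).$$

The formula for $d_S$ follows by telescoping.

The agent's preferences are single-crossing. A floor at $y_i$ therefore replaces his lower choices by $y_i$ and leaves the others unchanged. A cap at $y_{i-1}$ does the same to his higher choices. Telescoping again gives the two costs.

If $S$ is optimal, all these costs are nonnegative. With $\alpha_{n+1}=\gamma_0=0$, the left side of (2) equals

$$\sum_{i=1}^n(\alpha_i-\alpha_{i+1})\sum_{j\le i}R_j+\sum_{i=1}^n(\gamma_i-\gamma_{i-1})\sum_{j\ge i}Q_j\ \ge\ 0.\qquad\blacksquare$$

The conditions in the next section let us bound the curvature of $d_S$ from below by an expression of the form (2).

## 4 Shape of the Agent's Signal

Wherever the law of $K$ is absolutely continuous, let $g(u)$ be the state-1 density of $\log K$ at the point $\log u$. Thus

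$$g(u)=uF_1'(u)=u^2L''(u).$$

Conditions on $g$ refer to a suitable version of this density.

**Definition 2.** The private signal satisfies

- the *monotone ratio condition* **(M)** if the law of $K$ is absolutely continuous on $\{u\in(0,\infty):L(u)>0\}$ and $\omega:=g/L$ is nonincreasing there;
- the *concavity condition* **(C)** if the law of $K$ is absolutely continuous on $(0,\infty)$ and $g/U=h(L/U)$ on $J$ for some concave $h:(0,\infty)\to[0,\infty)$.

Neither condition involves preferences, the prior or the data.

Under (C), each tangent line $\alpha\xi+\gamma$ of $h$ is nonnegative on $(0,\infty)$, so $\alpha,\gamma\ge0$. As the point of tangency moves right, $\alpha$ weakly falls and $\gamma$ weakly rises. Nonnegative intercepts make $h(\xi)/\xi=g/L$ nonincreasing on $J$. Since $g=0$ to the right of $J$, condition (C) implies (M).

A finite-valued signal with two distinct finite likelihood ratios violates (M), because $L>0$ at the larger one. Smoothness is not enough either. A smooth density of $\log K$ with a gap in its support also violates (M).

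**Proposition 3 (Log-concave signals).** *If $\log K$ has a log-concave density in each state, then (C) holds.*

*Proof.* Let $f$ be the state-0 density and write $t=\log u$, so that $g(u)=uf(t)$. The interval $J$ corresponds to the interior of the support of $f$. Let $s(t)$ be the right derivative of $\log f$, which is nonincreasing. The right derivative of $g$ is $g'=f\cdot(1+s)$.

Define $\alpha$ and $\gamma$ on $J$ by

$$g=\alpha L+\gamma U,\qquad g'=\alpha L'+\gamma U'.\tag{3}$$

Explicitly, $\alpha=(g'U-gU')/\Delta$ and $\gamma=(gL'-g'L)/\Delta$. Thus $\alpha$ is the right derivative of $g/U$ with respect to $L/U$. As $g$ is locally Lipschitz, it suffices to show that $\alpha$ is nonincreasing.

*First, $\alpha,\gamma\ge0$.* We have

$$\frac Lg=\int_{-\infty}^0(1-e^\tau)\frac{f(t+\tau)}{f(t)}\,d\tau,\qquad \frac Ug=\int_0^\infty(e^\tau-1)\frac{f(t+\tau)}{f(t)}\,d\tau.$$

By log-concavity, the first expression is nondecreasing in $t$ and the second is nonincreasing. These facts give $\gamma\ge0$ and $\alpha\ge0$, respectively.

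*Second, $\alpha+\gamma\ge s(1+s)$.* This is immediate when $-1\le s\le0$.

If $s>0$, log-concavity gives $F_0\le f/s$. By (3),

$$f\cdot(1+s)=\alpha F_0-\gamma(1-F_0)\le\alpha f/s,$$

so $\alpha\ge s(1+s)$.

If $s<-1$, log-concavity of the state-1 density gives $1-F_1\le g/|1+s|$. By (3),

$$|s|g=g-ug'=\gamma(1-F_1)-\alpha F_1\le\gamma g/|1+s|,$$

so $\gamma\ge s(1+s)$.

*Finally, we differentiate (3).* The functions $\alpha$ and $\gamma$ have locally bounded variation, and $L,U,L',U'$ are continuous. The product rule for Stieltjes measures therefore applies. The first equation in (3), combined with the second, gives $L\,d\alpha+U\,d\gamma=0$. The second then gives

$$dg'=(\alpha+\gamma)f\,dt+\frac\Delta U\,d\alpha.$$

Since $dg'=f\,ds+s(1+s)f\,dt$, we obtain

$$\frac\Delta U\,d\alpha=f\,ds+\big(s(1+s)-\alpha-\gamma\big)f\,dt\le0.\qquad\blacksquare$$

The leading example is a *Gaussian signal*, in which the agent observes $\Theta$ plus independent normal noise. The proposition also covers any two distinct members of a one-parameter exponential family whose natural statistic has a log-concave density.

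## 5 Information Design

We begin with a test for a fixed problem and a fixed maximal signal. It is a version of the pairwise test of Kolotilin, Corrao and Wolitzky (2023). We include a proof because $H$ can be discontinuous.

**Proposition 4 (Chord test).** *The maximal signal is optimal if and only if, for all $x_0<x_1$ in the support of $\lambda$, the graph of $H$ on $[x_0,x_1]$ lies weakly below its chord.*

*In particular, the maximal signal is optimal for every $\lambda$ if $H$ is convex. If $H$ is not convex, then for some prior and some two-valued maximal signal, providing no information is strictly better than providing the maximal signal.*

*Proof.* Suppose the test holds. Let $\hat H$ equal $H$ on the support and interpolate linearly across its gaps. Then $\hat H$ is convex, and $\hat H\ge H$ on the convex hull of the support. For any public signal, Jensen's inequality gives

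$$E[H(x)]\le E[\hat H(x)]\le E[\hat H(X)]=E[H(X)].$$

Suppose instead that $H(x)$ exceeds the chord by more than $\varepsilon>0$ at some $x\in(x_0,x_1)$. By upper semicontinuity, $H$ exceeds the line through that chord by at most $\varepsilon$ near $x_0$ and near $x_1$. Pool positive masses from these two neighborhoods, in proportions that give mean $x$, and reveal $X$ otherwise. This is strictly better than the maximal signal.

For the last claim, take a triple $x_0<x<x_1$ that violates convexity. Let the prior be $x$ and let $\lambda$ be supported on $\{x_0,x_1\}$. $\blacksquare$

We can now state the main result.

**Theorem 5 (When withholding never pays).** *Fix an informative private signal.*

*(i) The maximal signal is optimal for every prior, every $\lambda$ and every problem with a reluctant agent if and only if (M) holds.*

*(ii) The maximal signal is optimal for every prior, every $\lambda$ and every problem if and only if (C) holds.*

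*When a condition fails, there is a problem of the corresponding class in which no information is strictly better than some two-valued maximal signal. This problem can be taken to be binary in (i), and to have at most three actions in (ii).*

*Proof.* By Proposition 4, we must determine when $W$ is convex. Steps 1–3 prove sufficiency in both parts. In those steps, "under (M)" includes the hypothesis that the agent is reluctant. Steps 4 and 5 prove necessity.

**Step 1: A smallest optimal menu.** Fix $z>0$. Among the menus that are optimal at $z$, let $S$ have the fewest actions.

If $L(u_j)=0$, then $F_0(u_i)=F_1(u_i)=0$ for all $i\le j$. A floor at $y_j$ would then cost nothing, contrary to the choice of $S$. Hence $L(u_j)>0$ for every $j$.

Under (C), $K$ has no atom at $u_j$, so $U(u_j)=0$ would imply $P_\theta(K\ge u_j)=0$ in both states. A cap at $y_{j-1}$ would then cost nothing. Hence, under (C), every $u_j$ lies in $J$.

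**Step 2: Curvature of the payoff from $S$.** We show that there is a number $\sigma$ such that

$$d_S(z')\ge d_S(z)+\sigma(z'-z)-o\big((z'-z)^2\big)\qquad\text{as }z'\to z.\tag{4}$$

By Step 1, $g$ is bounded near each $u_j$. So $R_j$ is Lipschitz near $z$. With $u=b_j/z'$, its derivative is almost everywhere

$$R_j'(z')=-a_jF_1(u)+\frac{m_j}{b_j}g(u).\tag{5}$$

Consider first $z'\downarrow z$, so that $u\uparrow u_j$. Under (M), set $(\alpha_j,\gamma_j)=(\omega(u_j-),0)$. Under (C), let $\alpha_j$ and $\gamma_j$ be the slope and intercept of the left tangent of $h$ at $\xi(u_j)$. In both cases these numbers are ordered as Proposition 1 requires.

Put $e_j=g-\alpha_jL-\gamma_jU$, which tends to zero as $u\uparrow u_j$. Then (5) reads

$$R_j'(z')=T_j(z')+\frac{m_j}{b_j}e_j(u),\qquad T_j(z')=-a_jF_1(u)+\frac{m_j}{b_j}\big(\alpha_jL(u)+\gamma_jU(u)\big).$$

Because $F_1'=g/u$, the right derivative of $T_j$ at $z$ is

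$$\frac{a_j}{z}(\alpha_jL+\gamma_jU)(u_j)-\frac{m_j}{z^2}(\alpha_jL'+\gamma_jU')(u_j)=\frac{\alpha_jR_j(z)+\gamma_jQ_j(z)}{z^2}.\tag{6}$$

By (2), the sum of these derivatives over $j$ is nonnegative.

Under (M), we have $m_j\ge0$, and $e_j(u)\ge0$ for $u<u_j$. Under (C), we have $e_j(u)=o(u_j-u)$. In both cases, for almost every $z'>z$ near $z$,

$$d_S'(z')\ge\sigma_+-o(z'-z),\qquad \sigma_+=r_1(y_n)+\sum_j\Big(-a_jF_1(u_j)+\frac{m_j}{b_j}g(u_j-)\Big).$$

For $z'\uparrow z$, repeat the argument with $\omega(u_j+)$ or with right tangents. Formula (6) now gives the left derivative of $T_j$, and under (M) we have $e_j(u)\le0$ for $u>u_j$. Therefore

$$d_S'(z')\le\sigma_-+o(z-z'),$$

where $\sigma_-$ is defined with $g(u_j+)$ in place of $g(u_j-)$.

Under (M), $g$ can only jump down and $m_j\ge0$, so $\sigma_-\le\sigma_+$. Under (C), $g$ is continuous on $J$, so $\sigma_-=\sigma_+$. Integrating the two bounds gives (4) with $\sigma=\sigma_+$.

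**Step 3: Convexity.** We have $W\ge d_S$, with equality at $z$. Hence (4) holds for $W$ itself, at every $z>0$.

Suppose that $W$ rises above its chord $\ell$ on some interval $[z_1,z_2]\subset(0,\infty)$. For small $\varepsilon>0$, the upper semicontinuous function

$$G(z)=W(z)-\ell(z)+\varepsilon(z-z_1)(z-z_2)$$

attains its maximum over this interval at an interior point $z$. But (4) gives

$$G(z+\delta)+G(z-\delta)-2G(z)\ge2\varepsilon\delta^2-o(\delta^2)>0$$

for small $\delta>0$. This is a contradiction, so $W$ is convex.

**Step 4: Necessity of (M).** Suppose that $W$ is convex in every binary problem with $p=1$ and $b>1$. In such a problem, delegation pays $z-1+R(z)$, where

$$R(z)=zL(b/z)-(b-1)F_0(b/z).$$

This payoff is nonnegative, because the agent takes action 1 only when the principal also wants it. Hence $W(z)=z-1+R(z)^+$, and $R^+$ is convex. Its perspective $u\mapsto uR(b/u)^+$ is then convex too. Setting $\kappa=b/(b-1)$, we conclude that the positive part of

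$$\psi_\kappa(u)=\kappa L(u)-uF_0(u)$$

is convex for every $\kappa>1$.

On any compact interval in $\{L>0\}$, the function $\psi_\kappa$ is positive for large $\kappa$, and therefore convex. It follows that $F_0$ is locally Lipschitz on $\{L>0\}$, with a right derivative of locally bounded variation. Let $g$ be $u^2$ times this derivative. Then $\psi_\kappa'=(\kappa-1)F_0-g/u$, and so

$$d\psi_\kappa'=\frac1u\Big(\kappa g\,\frac{du}u-dg\Big).$$

Let $\eta=uF_0/L$. This function is continuous and at least 1 on $\{L>0\}$, and there $\psi_\kappa>0$ exactly when $\eta<\kappa$. Thus $dg\le\kappa g\,du/u$ on $\{\eta<\kappa\}$.

Given $\varepsilon>0$, each point has a neighborhood on which $\eta<\kappa<\eta+\varepsilon$ for some constant $\kappa>1$. Letting $\varepsilon\to0$ gives $dg\le\eta g\,du/u$. Therefore

$$d\Big(\frac gL\Big)=\frac1L\Big(dg-\eta g\,\frac{du}u\Big)\le0,$$

which is (M).

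**Step 5: Necessity of (C).** Suppose that $W$ is convex in every problem with at most three actions. Step 4 gives (M).

Exchanging the state labels replaces $K$ by $1/K$, $L(u)$ by $uU(1/u)$, and $g(u)$ by $ug(1/u)$. Step 4 therefore also shows that the law of $K$ is absolutely continuous on $\{U>0\}$ and that $g/U$ is nondecreasing there. The sets $\{L>0\}$ and $\{U>0\}$ cover $(0,\infty)$, so the law is absolutely continuous on $(0,\infty)$.

On $J$, the two monotonicity properties rule out jumps of $g$ in either direction. They also give

$$g(u)\frac{U(u')}{U(u)}\le g(u')\le g(u)\frac{L(u')}{L(u)}\qquad\text{for }u<u'.$$

Hence $g$ is locally Lipschitz on $J$, and so is the function $h$ defined by $g/U=h(\xi)$.

Suppose that $h$ is not concave. Then there are $u_1<u_2$ in $J$ such that $h$ is differentiable at each $\xi(u_j)$, with tangent line $\alpha_j\xi+\gamma_j$, and $\alpha_1<\alpha_2$.

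Take three actions $y_0,y_1,y_2$, with all intervals as menus. Let the step from $y_{j-1}$ to $y_j$ give the agent $1$ in state 1 and $-u_j$ in state 0, so that $b_j=u_j$. At $z=1$, the linear map $(a_j,c_j)\mapsto(R_j,Q_j)$ has determinant $\Delta(u_j)>0$. For any $\varepsilon>0$ we can therefore choose the principal's payoffs so that, at $z=1$,

$$R_1=1,\qquad R_2=-1+\varepsilon,\qquad Q_1=Q_2=\varepsilon.$$

By Proposition 1, the five smaller menus $\{y_1,y_2\}$, $\{y_2\}$, $\{y_0,y_1\}$, $\{y_0\}$ and $\{y_1\}$ lose $1$, $\varepsilon$, $\varepsilon$, $2\varepsilon$ and $1+\varepsilon$ relative to the full menu $S$. All menu payoffs are continuous in $z$, so $W=d_S$ near $z=1$.

Since $h$ is differentiable at both points, (5) and (6) give

$$W''(1)=\sum_{j=1}^2(\alpha_jR_j+\gamma_jQ_j)=\alpha_1-\alpha_2+\varepsilon(\alpha_2+\gamma_1+\gamma_2).$$

This is negative for small $\varepsilon$, contrary to the convexity of $W$. So (C) holds. $\blacksquare$

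The payoff from a fixed menu need not be convex, even with a Gaussian signal. What (M) and (C) ensure is that wherever this payoff has negative curvature, some floor or cap already does at least as well. The principal then deals with the agent's bias by limiting his discretion, and she has no further use for limiting his information.

### 5.1 Two-Valued Private Signals

We next solve a case in which withholding can pay. Consider a binary problem with $b>p$. As in Xu (2024), let the private signal take two values and match state $\theta$ with probability $q_\theta$, where $q_0+q_1>1$. If $q_0=1$, then (M) holds, so assume $q_0<1$. The maximal signal is arbitrary.

Let $\rho$ be the posterior with odds $b(1-q_0)/q_1$. Define

$$N(x)=\max\{0,\ x-p(1-x)\},\qquad \ell_\beta(x)=q_1x-p(1-q_0)(1-x)+\beta(x-\rho).$$

Here $N$ is the payoff from acting directly, and $\ell_0$ is the payoff when the action follows the private signal.

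**Proposition 6 (Optimal algorithm for arbitrary data).** *In this setting, the maximal signal is optimal if $\ell_0(\rho)\le N(\rho)$ or if $X\le\rho$ almost surely. Otherwise the principal's optimal payoff is*

$$\min_{\beta\ge0}E\big[\max\{N(X),\ell_\beta(X)\}\big].$$

*It is attained by pooling at most one interval of values of $X$ into a message with posterior $\rho$, and revealing all other values. Randomization is needed only at the endpoints of the interval. For a minimizer $\beta>0$, the interval is $\{\ell_\beta\ge N\}$. For a minimizer $\beta=0$, it is an initial segment of that set.*

*Proof.* Below $\rho$ the agent never takes action 1, so $H=N$ there. From $\rho$ on, he takes action 1 after the high signal. If he also takes it after the low signal, the principal agrees with him. Hence $H=\max\{N,\ell_0\}$ on $[\rho,1]$.

We have $\ell_0(\rho)>0$, and $x-p(1-x)-\ell_0(x)$ is increasing. So $\ell_0(\rho)\le N(\rho)$ implies $H=N$, which is convex. Also, $H$ is always convex on $[0,\rho]$. This proves the first claim.

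In the remaining case, let $\phi_\beta=\max\{N,\ell_\beta\}$ for $\beta\ge0$. This function is convex, lies weakly above $H$, and equals $H$ at $\rho$. By Jensen's inequality, no signal yields more than $\Phi(\beta)=E[\phi_\beta(X)]$. The convex function $\Phi$ tends to infinity because $\Pr(X>\rho)>0$. So it has a minimizer $\beta$ on $[0,\infty)$.

The function $\ell_\beta-N$ is concave and positive at $\rho$. Hence $\{\ell_\beta\ge N\}$ is an interval, and equality can hold only at its endpoints. Consider pooling probabilities $w(x)\in[0,1]$ that equal 1 where $\ell_\beta>N$ and 0 where $\ell_\beta<N$. As $w$ varies, the quantity

$$B(w)=E[w(X)(X-\rho)]$$

ranges over the interval between the left and right derivatives of $\Phi$ at $\beta$.

If $\beta>0$, some such $w$ has $B(w)=0$. If $\beta=0$, some such $w$ has $B(w)\ge0$. In that case, remove mass from the top of the pool until $B(w)=0$. Only mass above $\rho$ is removed, and $H=\phi_0$ there.

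The pool, if it has positive mass, now has mean $\rho$ and lies where $\phi_\beta$ is affine. At every revealed value, $H=\phi_\beta$. The signal therefore attains $\Phi(\beta)$. $\blacksquare$

Xu's Proposition 8 is the case in which $\lambda$ has two support points $x_0<x_1$. Since $H$ is convex on $[0,\rho]$ and on $[\rho,1]$, the chord test need only be checked at $\rho$. This is her three-point test. If it fails, one support point must be pooled entirely, for otherwise all three points would lie on $\ell_\beta$. The optimal posteriors are then $\{\rho,x_1\}$, $\{x_0,\rho\}$ or $\{\rho\}$, according as $\mu$ is above, below or equal to $\rho$.

### 5.2 Unknown Bias and General Mechanisms

Return to a general private signal in a binary problem. Suppose now that the agent privately knows his cutoff $b\in(0,\infty)$. It has an arbitrary known distribution and is independent of the state and the signals.

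We also enlarge the principal's options. A *mechanism* is any protocol, fixed in advance, in which she observes $X$, exchanges messages with the agent, may randomize, and selects the action. There are no transfers, and the agent responds optimally. For example, she could keep $X$ secret, ask for the agent's information, and combine the two by a rule of her choice.

**Theorem 7 (Optimality among all mechanisms).** *In this two-action setting, suppose that (C) holds, or that (M) holds and $b\ge p$ almost surely. Then there are cutoffs $0\le x_-\le x_+\le1$ for which the following policy is optimal among all mechanisms. Take action 0 if $X\le x_-$, take action 1 if $X>x_+$, and otherwise disclose $X$ and delegate. The cutoffs do not depend on the prior or on $\lambda$.*

*Proof.* Ties either have probability zero or are best resolved toward action 1. So delegation pays $d(z)=E_b[\delta(z,b)]$, where

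$$\delta(z,b)=zP_1(zK\ge b)-pP_0(zK\ge b),$$

and $W=\max\{0,z-p,d\}$.

**Step 1: $W$ is convex.** Suppose first that $b$ takes values $b_1<\dots<b_n$ with probabilities $w_1,\dots,w_n$. Form an auxiliary problem with known preferences, actions $y_0,\dots,y_n$ and interval menus. Let the agent switch at the odds $b_j$. Let $y_0$ pay the principal zero, and set $(a_j,c_j)=(w_j,-pw_j)$. If every $b_j\ge p$, this agent is reluctant. By Theorem 5 and Proposition 4, the value of the auxiliary problem is convex.

We claim that this value equals $W$. Write $\delta_j=\delta(z,b_j)$. The menu $\{y_i,\dots,y_l\}$ pays

$$\sum_{j\le i}w_j(z-p)+\sum_{i<j\le l}w_j\delta_j.$$

The menus $\{y_0\}$, $\{y_n\}$ and the full menu pay $0$, $z-p$ and $d(z)$, respectively. It remains to show that no other menu pays more than all three.

As a function of $b$, $\delta$ is nondecreasing and at least $z-p$ on $(0,p]$. It is nonincreasing and nonnegative on $[p,\infty)$.

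- If $z\ge p$, every $\delta_j$ is nonnegative, so we may take $l=n$. The differences $\delta_j-(z-p)$ change sign at most once, from positive to negative. Hence $i=0$ or $i=n$ is best.
- If $z<p$, every $\delta_j$ is at least $z-p$, so we may take $i=0$. The $\delta_j$ change sign at most once, from negative to positive. Hence $l=0$ or $l=n$ is best.

This proves the claim. For a general distribution of $b$, apply the result to the empirical distribution of an independent sample. By the strong law of large numbers, the convexity inequality at any three fixed points passes to the limit.

**Step 2: The cutoffs.** We have $\max\{0,z-p\}\le W(z)\le z$. Since $W$ is convex, it follows that

$$W(z)=\int(z-t)^+\,\tau(dt)\tag{7}$$

for a probability measure $\tau$ on $[0,\infty)$. Its mean is $\lim_{z\to\infty}(z-W(z))\le p$.

Thus $W$ is nondecreasing and $W-(z-p)$ is nonincreasing. Action 0 is therefore optimal on an initial interval of beliefs, action 1 on a final interval, and delegation in between. This defines the cutoffs, and the resulting policy earns $E[H(X)]$.

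**Step 3: No mechanism earns more.** Fix a mechanism. Each plan of play available to the agent generates a pair $(\pi_0,\pi_1)$, where $\pi_\theta$ is the probability of state $\theta$ together with action 1 when that plan is always followed. By conditional independence, an agent of type $(K,b)$ chooses a plan to maximize $K\pi_1-b\pi_0$. If $K=\infty$, he maximizes $\pi_1$. The principal earns $E_1[\pi_1]-pE_0[\pi_0]$, where the expectations are over the agent's type.

Let $\Omega$ be the closed convex hull of the available pairs. Under a fixed plan, the action $y$ is independent of the state given $X$. So $\pi_1-t\pi_0=E[(X-t(1-X))y]$, and

$$\max_\Omega(\pi_1-t\pi_0)\le E\big(X-t(1-X)\big)^+\qquad\text{for all }t\ge0.\tag{8}$$

Let $(\pi_0^*,\pi_1^*)$ be the highest of the leftmost points of $\Omega$. The increasing part of the upper boundary of $\Omega$ consists of the points

$$\Big(\pi_0^*+q,\ \ \pi_1^*+\int_0^q\zeta(q')\,dq'\Big),\qquad 0\le q\le\bar q,$$

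where the slope $\zeta$ is positive and nonincreasing on $(0,\bar q)$.

A type with $0<K<\infty$ chooses a point of this boundary. He moves past every $q$ with $\zeta(q)K>b$, and past no $q$ with $\zeta(q)K<b$. We may place types $K=0$ and $K=\infty$ at the two ends without changing the principal's payoff, because $P_1(K=0)=P_0(K=\infty)=0$.

The contribution of the segment at $q$ to her payoff is therefore at most $d(\zeta(q))\,dq$. Using $d\le W$, (7), the bound on the mean of $\tau$, and (8), her payoff is at most

$$\begin{aligned}
\pi_1^*-p\pi_0^*+\int_0^{\bar q}W(\zeta(q))\,dq
&\le\int\Big[\pi_1^*-t\pi_0^*+\int_0^{\bar q}(\zeta(q)-t)^+dq\Big]\tau(dt)\\
&=\int\max_\Omega(\pi_1-t\pi_0)\,\tau(dt)\\
&\le\int E\big(X-t(1-X)\big)^+\tau(dt)=E[H(X)].\qquad\blacksquare
\end{aligned}$$

Under (C), the population may contain both overly cautious and overly eager agents, in any proportions. The principal still gains nothing by screening them or by hiding the score. The distribution of their biases affects only the two cutoffs.

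## 6 Policy Restrictions and Disclosure

Regulators may restrict the outcomes of a decision system, or they may restrict who makes the decision. The two kinds of rule have different consequences for disclosure. In this section the agent's preferences are again known.

**Corollary 8 (Restrictions on outcomes).** *Suppose that (C) holds, and fix a problem and a maximal signal. Take any joint distribution of state and action generated by a public signal and a rule for choosing menus. The same distribution is generated by the maximal signal and some randomized rule for choosing menus.*

*Proof.* Under (C), ties have probability zero, so the agent's behavior does not depend on the principal's payoffs. The distributions attainable with the maximal signal form a convex compact set, since they are a continuous linear image of the weak-* compact set of randomized menu rules.

A distribution outside this set is strictly separated from it by a linear functional. Take that functional as the principal's payoff. If some public signal generated the distribution, it would then be strictly better than the maximal signal, contrary to Theorem 5(ii). $\blacksquare$

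So under (C), a ceiling on the false positive rate, a budget for approvals or a minimum expected payoff for the agent creates no reason to withhold information. A requirement to keep a human in the loop can create one.

**Proposition 9 (Mandatory delegation).** *In a binary problem, suppose that delegation is strictly worse than direct action at some interim posterior. This holds for every Gaussian signal whenever $b\ne p$. If the principal must always delegate, then for some prior and some two-valued maximal signal, no information is strictly better than the maximal signal.*

*Proof.* By symmetry, assume $b\ge p$. Delegation pays $d(z)=z-p+R(z)\ge0$, where

$$R(z)=E_0\big[(p-zK)\mathbf 1\{zK<b\}\big].$$

The function $R$ is bounded and tends to $pP_0(K=0)\ge0$ as $z\to\infty$. If $d$ were convex, $R$ would be nonincreasing and hence nonnegative. Delegation would then be optimal everywhere, contrary to the hypothesis. So $d$ is not convex, and the last argument in the proof of Proposition 4 applies.

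For a Gaussian signal, $E_0[zK\mid zK<b]\to b$ as $z\to\infty$. If $b>p$, it follows that $R(z)<0$ for large $z$. $\blacksquare$

Xu (2024) shows that mandatory delegation and mandatory accuracy can each be harmful. With two actions, a Gaussian signal and a biased agent, the two harms are linked. A requirement to publish the most accurate prediction costs the principal nothing as long as she may automate. It can become costly once she may not.

## 7 Discussion and Future Work

With a binary state and conditionally independent signals, whether an algorithm should ever withhold information from a Bayesian agent depends on the shape of his private signal. Conditions (M) and (C) draw the boundary exactly, for one-directional and for arbitrary conflicts of interest. Two-valued signals typically fail both conditions, while log-concave signals satisfy both.

Several questions remain. The necessity of (C) uses a principal who is limited to interval menus. If she may always choose any subset of the actions, (C) is still sufficient, but we have not shown that it is necessary. Theorem 7 concerns two actions. With more actions, a mechanism could link decisions across undisclosed values of the score, and our argument does not bound the gain from doing so. Finally, our results do not cover larger state spaces, agents who see part of the algorithm's data, or agents who update incorrectly.
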